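# Elementary Proofs for OWL 2 QL Knowledge Base Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge base exchange, a source knowledge base is translated along a mapping into a target vocabulary. Arenas, Botoeva, Calvanese and Ryzhikov studied this task for OWL 2 QL, formalized as *DL-Lite*$_{\mathcal R}$ without unique names. They proved that the existence of a universal solution with labeled nulls is PSpace-hard and, by means of two-way alternating automata on infinite trees, that it is in ExpTime. We give an elementary proof, based on a direct product and a marking procedure. Our lower bound is stronger and shows that the problem is ExpTime-complete. We also give short proofs of their other complexity bounds for universal solutions, and of NLogSpace-completeness for UCQ-representations.

## 1 Introduction

Data exchange concerns moving a database from one schema to another under a declarative mapping [7]. If the source is a knowledge base (KB), it has many models, and its axioms may imply the existence of infinitely many unnamed objects. Whether a finite target KB can carry the same information is then a nontrivial question.

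Arenas, Botoeva, Calvanese and Ryzhikov [1] examined two kinds of translation for OWL 2 QL. A *universal solution* has exactly the models that the source KB and the mapping permit. A *UCQ-representation* is a target TBox that reproduces the effect of the source TBox on unions of conjunctive queries (UCQs), whatever the data. For each kind one can ask whether a given candidate is correct (*membership*) and whether a correct one exists (*non-emptiness*).

Their central theorem [1, Theorem 5.5] says that non-emptiness for universal solutions with nulls is PSpace-hard and in ExpTime. The journal version [3] adds game techniques and keeps the automata. To our knowledge, the gap between the two bounds has remained open. Botoeva et al. [4] proved ExpTime-completeness for the related problem of comparing the query answers of two given KBs. The existence of finite universal models has also been studied for guarded and linear rules [8, 11], where no part of the signature is hidden.

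We reprove the central theorem from first principles and close the gap. We also reprove the other entries of the summary table [1, Figure 1]. No lemma of these papers is assumed. We use only the following classical facts:

- Alternating polynomial space equals ExpTime [6].
- NLogSpace is closed under complement [9, 12].
- 3-colorability is NP-hard, and directed reachability is NLogSpace-hard.

Sections 2 and 3 fix the setting, and Section 4 compares the proofs with earlier ones. Sections 5 and 6 state and explain the results, and Section 7 concludes. Complete proofs are in the appendix, where A and B.1–B.3 suffice for the central theorem.

## 2 Preliminaries

We work in *DL-Lite*$_{\mathcal R}$ [5]. A *basic role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or $\exists R$, with $R$ a basic role. We call both kinds *symbols* and denote them by $E,F$.

A TBox is a finite set of *positive inclusions* $E\sqsubseteq F$ and *disjointness assertions* $E\sqsubseteq\neg F$, with $E,F$ of the same kind. An ABox is a finite set of assertions $B(a)$ and $R(a,b)$, where $B,R$ are basic and $a,b$ come from an infinite set of constants. An *extended* ABox may also use labeled nulls, which are read existentially. A KB is a pair $\langle\mathcal T,\mathcal A\rangle$. A superscript $+$ deletes all disjointness assertions. The semantics is the usual one, and two constants may denote the same element.

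We write $\mathcal I\to\mathcal J$ if there is a *homomorphism*, that is, a map preserving concept names, role names and constants. If also $\mathcal J\to\mathcal I$, the two are *equivalent*.

Given an extended ABox $\mathcal A$, replace each $\exists R(u)$ by $R(u,v)$ with a fresh null $v$. The result describes an interpretation $\mathcal V_{\mathcal A}$ whose domain consists of all constants and the nulls used. Then $\mathcal J\models\mathcal A$ iff $\mathcal V_{\mathcal A}\to\mathcal J$.

### 2.1 Queries and certain answers

A UCQ is a disjunction of existentially quantified conjunctions of atoms, possibly with constants. The set $\mathit{cert}(q,\mathcal K)$ consists of the tuples $\bar a$ of constants with $\mathcal K\models q(\bar a)$. Since answers can be substituted into queries, it suffices to consider Boolean UCQs. Every extended ABox can be read as such a query.

## 3 Exchanging Knowledge Bases

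### 3.1 The framework

The definitions are those of [1]. A *mapping* is a triple $(\Sigma_1,\Sigma_2,\mathcal T_{12})$. The finite signatures $\Sigma_1$ (source) and $\Sigma_2$ (target) are disjoint. Each axiom of the TBox $\mathcal T_{12}$ has a source left side and a target right side.

Let $\mathcal I$ and $\mathcal J$ be a source and a target interpretation, possibly with different domains. The pair $(\mathcal I,\mathcal J)$ satisfies $\mathcal T_{12}$ if the two agree on all constants and $E^{\mathcal I}\subseteq C^{\mathcal J}$ for every axiom $E\sqsubseteq C$ of $\mathcal T_{12}$. For a source KB $\mathcal K_1=\langle\mathcal T_1,\mathcal A_1\rangle$, put
$$\mathcal S=\{\mathcal J : (\mathcal I,\mathcal J)\models\mathcal T_{12}\text{ for some model }\mathcal I\text{ of }\mathcal K_1\}.$$
We call such an $\mathcal I$ a *witness* for $\mathcal J$. A target KB is a *universal solution* if its models are exactly the members of $\mathcal S$.

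A target ABox is a *UCQ-solution* for a source ABox $\mathcal A$ if it entails every target UCQ entailed by $\langle\mathcal T_{12},\mathcal A\rangle$. A target TBox $\mathcal T_2$ is a *UCQ-representation* of $\mathcal T_1$ if
$$\mathit{cert}(q,\langle\mathcal T_1\cup\mathcal T_{12},\mathcal A\rangle)=\bigcap_{\mathcal A_2}\mathit{cert}(q,\langle\mathcal T_2,\mathcal A_2\rangle)\tag{†}$$
for all target UCQs $q$ and all source ABoxes $\mathcal A$ consistent with $\mathcal T_1$. Here $\mathcal A_2$ ranges over the UCQ-solutions for $\mathcal A$. An intersection over no sets contains all tuples.

### 3.2 The decision problems

The input for non-emptiness is the mapping together with $\mathcal K_1$, or with $\mathcal T_1$ in the case of representations. The input for membership also includes the candidate. Each problem has two versions, according to whether target ABoxes may be extended. Source ABoxes contain no nulls.

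## 4 Our contributions

| | Membership | Non-emptiness |
|---|---|---|
| Universal solutions, ABoxes | in PTime | in PTime |
| Universal solutions, extended ABoxes | NP-complete | **ExpTime-complete** |
| UCQ-representations, both versions | NLogSpace-complete | NLogSpace-complete |

*Figure 1: The bounds proved here. Each implies the corresponding entry of [1, Figure 1]. The PTime bounds first appeared in [2].*

**Universal solutions.** The proof in [1] handles disjointness through four conditions and a case analysis. It then builds three automata on encoded infinite trees, verifies their runs, takes projections and an intersection, and applies the emptiness test for two-way alternating automata [13]. Here a direct product replaces the case analysis, and a single marking rule replaces the automata and their theory.

Several ingredients are borrowed. The characterization by homomorphic equivalence and the 3-colorability reduction come from [1], and our test for disjointness amounts to its four conditions. Our generators and labelings follow the generating structures and games of [4] and the annotations of [13]. The marking procedure follows the textbook emptiness test for automata on finite trees. Preservation of Horn sentences under products is classical.

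In the lower bound, paths that climb a branch to inspect it come from [10], and [4] uses such paths to encode alternating machines. Absorbing infinite paths into two-element cycles occurs in [1]. We add *gates*, which cut off an infinite branch when it breaks the rules of a game.

**UCQ-representations.** Our admissible axioms resemble the closure conditions of [1]. That proof assembles a representation from five families of axioms and builds homomorphisms by several inductions. We take all admissible axioms at once and use two direct model constructions.

The separate result of [1] on universal UCQ-solutions, since sharpened in [4], is not part of its table and is not treated here.

## 5 Computing universal solutions

Let $\mathcal K=\langle\mathcal T_1\cup\mathcal T_{12},\mathcal A_1\rangle$. Let $\mathcal U$ be the restriction to $\Sigma_2$ of its canonical model, defined in Appendix A. It consists of finitely many facts about constants, with possibly infinite trees attached.

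**Example 5.1.** Let $\mathcal A_1=\{A(a)\}$, $\mathcal T_1=\{A\sqsubseteq\exists R,\ \exists R^-\sqsubseteq\exists R\}$ and $\mathcal T_{12}=\{R\sqsubseteq P\}$. Then $\mathcal U$ is equivalent to an infinite $P$-path, and there is no universal solution. Now add $A\sqsubseteq\exists Q$ to $\mathcal T_1$, and add $Q\sqsubseteq P$ and $Q\sqsubseteq P^-$ to $\mathcal T_{12}$. The path can be wound around the new two-element cycle, and $\{P(a,v),P(v,a)\}$, with $v$ a null, is a universal solution.

Let $\mathbf 1$ be the one-element target interpretation in which every fact holds.

**Proposition 5.2.** *If $\mathcal K$ is inconsistent, the universal solutions are the inconsistent target KBs. If $\mathcal K$ is consistent, then $\langle\mathcal T_2,\mathcal A_2\rangle$, with $\mathcal A_2$ possibly extended, is a universal solution iff*

1. *every axiom of $\mathcal T_2$ has the form $E\sqsubseteq E$;*
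2. *$\mathbf 1\in\mathcal S$; and*
3. *$\mathcal V_{\mathcal A_2}$ is equivalent to $\mathcal U$.*

*Consistency and condition 2 can be tested in polynomial time. Both hold if $\mathcal K$ has no disjointness assertions.*

An inconsistent target KB exists iff $\Sigma_2\neq\emptyset$. So only condition 3 needs further study.

### 5.1 Solutions without null values

Without nulls there is a largest candidate, namely the set of all assertions true in $\mathcal U$.

**Theorem 5.3.** *For target ABoxes without nulls, membership and non-emptiness for universal solutions are in PTime.*

### 5.2 Solutions with null values

Say that $\mathcal U$ *folds* if some homomorphism $\mathcal U\to\mathcal U$ sends the non-constant elements into a finite set.

Condition 3 can be met iff $\mathcal U$ folds. Indeed, the images of the facts of $\mathcal U$ under such a map form a finite extended ABox equivalent to $\mathcal U$. Conversely, compose $\mathcal U\to\mathcal V_{\mathcal A_2}\to\mathcal U$, and send all non-constants that occur in no fact to one constant.

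**Theorem 5.4 (main theorem).** *For extended target ABoxes, non-emptiness for universal solutions is ExpTime-complete, and in particular PSpace-hard. Hardness holds even without disjointness assertions.*

For the upper bound, note that $\mathcal U$ has polynomially many kinds of subtree. We label each element with the kinds whose roots are mapped to it. The labels obey local constraints, so we can search for a finite labeling from the leaves upward.

For the lower bound, $\mathcal U$ contains two infinite trees. One describes a game and always folds. The other spells all words, and it folds into the first iff the existential player wins.

**Corollary 5.5.** *If a universal solution with an extended ABox exists, there is one of at most doubly exponential size. There are solvable inputs of size polynomial in $k$ for which every universal solution has at least $2^{2^k}$ terms.*

The appendix of [1] asserts a singly exponential size bound. That assertion is not part of its Theorem 5.5, and the corollary shows that it does not hold.

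**Theorem 5.6.** *For extended target ABoxes, membership for universal solutions is NP-complete.*

## 6 Computing UCQ-representations

A representation must yield no wrong answers, and it must yield all the right ones. The first requirement can be checked one axiom at a time. The second survives the addition of axioms. So there is again a largest candidate.

**Proposition 6.1.** *Allowing extended ABoxes $\mathcal A_2$ in (†) does not change the UCQ-representations. If a representation exists, then one of them contains all the others.*

**Theorem 6.2.** *Membership and non-emptiness for UCQ-representations are NLogSpace-complete.*

## 7 Conclusions

The complexity bounds of [1] for universal solutions and UCQ-representations follow from elementary arguments about canonical models, and its ExpTime bound is optimal. Our reduction uses inverse roles and role inclusions in the mapping. We have not examined the fragments that lack them.

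## A Definitions and Preliminary Results

A *generator* $G$ consists of:

- a finite set of facts about constants, called its *base*;
- a finite set $\Omega$ of *states*, each with a set $\ell(s)$ of concept names and basic roles;
- a finite relation $\leadsto$ from constants and states to states.

We discard states that are unreachable from the constants. The interpretation $\mathcal U_G$ has as elements all constants and all words $as_1\cdots s_k$ with $a\leadsto s_1\leadsto\cdots\leadsto s_k$. Its facts are those of the base, together with $A(xs)$ and $R(x,xs)$ for all $A,R\in\ell(s)$. Folding is defined for $\mathcal U_G$ as for $\mathcal U$.

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ be any KB without nulls. Let $\le$ be the least preorder on symbols that contains the positive inclusions of $\mathcal T$ and in which $R\le Q$ implies $R^-\le Q^-$ and $\exists R\le\exists Q$. We say that $F$ is *above* $E$ if $E\le F$. Close $\mathcal A$ under the rule that $R(a,b)$ yields $R^-(b,a)$ and $\exists R(a)$. Write $\mathcal K\vdash F(\bar a)$ if the closure contains some $E(\bar a)$ with $E\le F$.

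The *canonical model* $\mathcal C_{\mathcal K}$ is given by the following generator. Its base consists of the facts derived by $\vdash$, its states are the basic roles, and
$$a\leadsto R\iff\mathcal K\vdash\exists R(a),\qquad R\leadsto Q\iff\exists R^-\le\exists Q,$$
$$\ell(R)=\{A:\exists R^-\le A\}\cup\{Q:R\le Q\}.$$
For the KB of Section 5, erasing the source names from the base and from $\ell$ gives a generator for $\mathcal U$, computable in polynomial time.

**Lemma A.1.**

1. *In $\mathcal C_{\mathcal K}$, an assertion about constants holds iff it is derived by $\vdash$. The basic concepts at $xR$ are those above $\exists R^-$, and the roles on $(x,xR)$ are those above $R$. If $\exists R$ holds at $x$, then $xR$ exists.*
2. *$\mathcal C_{\mathcal K}$ is a model of $\mathcal K^+$ and maps into every model of $\mathcal K^+$.*
3. *$\mathcal K$ is consistent iff $\mathcal C_{\mathcal K}\models\mathcal K$. In that case $\mathcal K$ and $\mathcal K^+$ both entail exactly the UCQs true in $\mathcal C_{\mathcal K}$.*
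4. *Consistency is in NLogSpace, and any inconsistency is already caused by at most two assertions of $\mathcal A$.*

*Proof.* (1) Only the concepts $\exists Q$ need checking. A $Q$-successor of $xR$ is either its parent, with $R^-\le Q$, or a child $xRR'$, with $\exists R^-\le\exists R'$ and $R'\le Q$. Both cases give $\exists R^-\le\exists Q$. Conversely, this inequality creates the child $xRQ$. Constants are treated in the same way.

(2) The sets of symbols in (1) are upward closed, so $\mathcal K^+$ holds. To map into another model, send $xR$ to any $R$-successor of the image of $x$.

(3) Homomorphisms preserve both UCQs and violations of disjointness.

(4) A violation among constants derives from at most two assertions. Any other violation is determined by one reachable state, and one assertion suffices to reach that state. Finding either kind is a reachability problem. ∎

## B Proofs in Section 5

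### B.1 Proof of Proposition 5.2

If $\mathcal I$ is a witness for $\mathcal J$, then $\mathcal I\cup\mathcal J\models\mathcal K$. Conversely, the source part of a model of $\mathcal K$ is a witness for its target part. So $\mathcal S=\emptyset$ iff $\mathcal K$ is inconsistent, which gives the first claim.

Assume now that $\mathcal K$ is consistent. Define $\mathcal S^+$ like $\mathcal S$, using $\mathcal K_1^+$ and $\mathcal T_{12}^+$. Call an element of $\mathcal C_{\mathcal K}$ *visible* if it is a constant or occurs in a target fact.

*Step 1: $\mathcal S^+=\{\mathcal J:\mathcal U\to\mathcal J\}$.* If $\mathcal I$ witnesses $\mathcal J\in\mathcal S^+$, then $\mathcal C_{\mathcal K}\to\mathcal I\cup\mathcal J$. Visible elements land in $\mathcal J$. Redirecting the others into $\mathcal J$ gives $\mathcal U\to\mathcal J$.

Conversely, let $h:\mathcal U\to\mathcal J$. On the domain of $\mathcal J$, interpret each source name by the $h$-image of its extension in $\mathcal C_{\mathcal K}$. Every source symbol then denotes the image of its extension. So $\mathcal A_1$ and all positive inclusions hold. In particular, $\mathbf 1\in\mathcal S^+$.

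*Step 2: if $\mathbf 1\in\mathcal S$, then $\mathcal S=\mathcal S^+$.* Let $\mathcal I_0$ witness $\mathbf 1\in\mathcal S$, and let $\mathcal I$ witness $\mathcal J\in\mathcal S^+$. In a direct product, a symbol holds iff it holds in both coordinates. Hence the pair $(\mathcal I\times\mathcal I_0,\ \mathcal J\times\mathbf 1)$ satisfies $\mathcal A_1$ and all positive inclusions. It inherits the disjointness assertions of $\mathcal T_1$ from $\mathcal I_0$. The left side of a disjointness assertion of $\mathcal T_{12}$ is empty in $\mathcal I_0$, and so in the product. Thus $\mathcal J\cong\mathcal J\times\mathbf 1$ belongs to $\mathcal S$.

*Step 3: the characterization.* Let $\langle\mathcal T_2,\mathcal A_2\rangle$ be a universal solution, and pick $\mathcal J\in\mathcal S$. For any $\mathcal J'$, the disjoint union of $\mathcal J$ and $\mathcal J'$, with constants interpreted in $\mathcal J$, lies in $\mathcal S$ by the same witness. So $\mathcal T_2$ holds in every $\mathcal J'$. Only axioms $E\sqsubseteq E$ are valid, which gives condition 1. Since $\mathbf 1\models\mathcal A_2$, condition 2 follows.

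Under conditions 1 and 2, Steps 1 and 2 show that being a universal solution means that $\mathcal V_{\mathcal A_2}$ and $\mathcal U$ map into the same interpretations. This is condition 3.

*Step 4: the test.* Obtain $\mathcal I_*$ from the source part of $\mathcal C_{\mathcal K}$ by merging all visible elements into the point $*$ of $\mathbf 1$. It witnesses $\mathbf 1\in\mathcal S^+$. It also maps into any witness $\mathcal I$ for $\mathbf 1$, because $\mathcal C_{\mathcal K}\to\mathcal I\cup\mathbf 1$ sends visible elements to $*$. Hence $\mathbf 1\in\mathcal S$ iff $(\mathcal I_*,\mathbf 1)$ satisfies all disjointness assertions.

For each $x$ in $\mathcal C_{\mathcal K}$, record whether it is visible, its basic concepts, and the set $\rho(x)$ of roles leading from it to visible elements. The record of a word depends only on its last two letters, so all records can be listed in polynomial time.

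The concepts at $*$ and the roles on $(*,*)$ are unions over the visible records. For invisible $x$, the roles on $(x,*)$ are given by $\rho(x)$, and those on $(*,x)$ are their inverses. Everything else is as in $\mathcal C_{\mathcal K}$, which violates no axiom. So the records decide whether $\mathcal I_*\models\mathcal T_1$. They also decide whether the left sides of the disjointness assertions of $\mathcal T_{12}$ are empty. ∎

### B.2 Proof of Theorem 5.4: the upper bound

Let $G$ be a generator with $m$ states, and let $\mathcal V$ be $\mathcal U_G$ or some $\mathcal V_{\mathcal A}$. A *labeling* assigns a set $\lambda(x)\subseteq\Omega$ to each element of $\mathcal V$. It is *finite* if almost all these sets are empty. An element $x$ is *correct* if:

- for each $s\in\lambda(x)$, the concept names in $\ell(s)$ hold at $x$;
- whenever $p\leadsto t$, where $p\in\lambda(x)$ or $p=x$ is a constant, and $\ell(t)$ contains a role, some $y$ with $t\in\lambda(y)$ satisfies $R(x,y)$ for all roles $R\in\ell(t)$.

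The labeling is *correct* if all elements are correct and every state occurs in some label.

**Lemma B.1.** *$\mathcal U_G\to\mathcal V$ iff the base of $G$ holds in $\mathcal V$ and $\mathcal V$ has a correct labeling. Moreover, $\mathcal U_G$ folds iff it has a finite correct labeling.*

*Proof.* Given a homomorphism $h$, put $s$ into $\lambda(h(xs))$ for every element $xs$.

Given $\lambda$, fix the constants and define $h$ downward so that $t\in\lambda(h(xt))$. If $\ell(t)$ contains a role, correctness of $h(x)$ supplies $h(xt)$. Otherwise take any element whose label contains $t$.

In the first construction only images of non-constants are labeled. In the second, non-constants are sent only to labeled elements. This gives the claim about folding. ∎

It remains to decide whether $\mathcal U_G$ has a finite correct labeling. Consider the tree formed by an element $xs$, its descendants, and the edge to its parent $x$. Its shape depends only on $s$. For $X,Y,Z\subseteq\Omega$, call $(s,X,Y,Z)$ *good* if this tree has a finite labeling in which:

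- $x$ has label $X$ and $xs$ has label $Y$;
- all elements other than $x$ are correct, and the union of their labels is $Z$.

Start by marking all tuples $(s,X,\emptyset,\emptyset)$. Then apply the following rule until nothing changes.

> Choose $s$, $X$, $Y$, and a marked tuple $(t,Y,Y_t,Z_t)$ for each $t$ with $s\leadsto t$. If $xs$ is correct when it has label $Y$, its parent has label $X$, and its children have labels $Y_t$, then mark $(s,X,Y,\,Y\cup\bigcup_t Z_t)$.

Correctness of an element depends only on its own label and those of its neighbors. So labelings of the subtrees can be glued together, and every marked tuple is good. Conversely, every good tuple is marked, by induction on the depth of the lowest nonempty label. There are $m8^m$ tuples, hence at most that many rounds, and each round tries $2^{O(m^2)}$ choices.

Finally, try every choice of a label $Y_a$ for each constant $a$ mentioned in $G$, and of a marked tuple $(t,Y_a,Y_{at},Z_{at})$ for each $a\leadsto t$. Accept if, for some choice, all these constants are correct and the sets $Y_a$ and $Z_{at}$ cover $\Omega$. The other constants need no labels: they are isolated, so their labels could be moved to a mentioned constant.

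The procedure takes exponential time and accepts iff $\mathcal U_G$ has a finite correct labeling. With Lemma B.1 and Proposition 5.2, this proves the upper bound. ∎

### B.3 Proof of Theorem 5.4: the lower bound

**From generators to KBs.** Let $G$ be a generator over $\Sigma_2$ in which every $\ell(s)$ contains a role. The source signature has a role name $R_s$ for each state and a copy $\hat X$ of each target name $X$. Define:

- $\mathcal A_1$ as the copy of the base, together with $\exists R_t(a)$ for all $a\leadsto t$;
- $\mathcal T_1$ as the inclusions $\exists R_s^-\sqsubseteq\exists R_t$ for all $s\leadsto t$;
- $\mathcal T_{12}$ as the inclusions $\hat X\sqsubseteq X$, together with $\exists R_s^-\sqsubseteq A$ and $R_s\sqsubseteq Q$ for all $A,Q\in\ell(s)$.

Then $\mathcal S=\{\mathcal J:\mathcal U_G\to\mathcal J\}$. Given a witness, send $xt$ to an $R_t$-successor of the image of $x$. Given a homomorphism $h$, interpret $\hat X$ as $X$, and $R_t$ as the set of pairs $(h(x),h(xt))$.

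By Step 1 of B.1, $\mathcal U$ is equivalent to $\mathcal U_G$. So a universal solution exists iff $\mathcal U_G$ folds, and it suffices to prove that folding is ExpTime-hard for such generators.

**A game.** Fix a one-tape alternating machine that decides an ExpTime-hard language in polynomial space [6]. Using a step counter, we may assume that it halts on every branch. We may also assume that its initial state is deterministic, and that an existential or universal step only replaces the state by one of two successors, numbered 0 and 1.

On a given input, write configurations as words of length $n-1$, where $n\ge3$ is polynomial and the state is stored in the scanned cell. Computations become words $\#c_0\#c_1\#\cdots$ over an alphabet $\Gamma$. The *window* of a word is the triple formed by the first three of its last $n+1$ letters. It shows the previous contents of the next cell to be written and of that cell's two neighbors.

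Let $\star$ be a new letter. For a bit $\beta$ and $\tau\in\Gamma^3$, define $f_\beta(\tau)\subseteq\Gamma\cup\{\star\}$ by the middle letter of $\tau$:

| Middle letter holds | $f_\beta(\tau)$ contains |
|---|---|
| an existential state | that cell with successor $\beta$ |
| a universal state | that cell with either successor |
| an accepting state | nothing |
| a rejecting state | $\star$ |
| anything else | the unique next content of that position |

Triples that occur in no computation are treated arbitrarily.

A position is a pair $(w,\beta)$, initially $(\#c_0\#,0)$. The letters in $f_\beta(\text{window of }w)$ are *legal* there. Adam chooses a legal letter $a$. He loses if there is none, and he wins if $a=\star$. Otherwise Eve chooses a bit $\beta'$, and play continues from $(wa,\beta')$.

Plays spell out computations, with Eve making the existential choices and Adam the universal ones. Hence the game tree is finite, and Eve has a winning strategy iff the machine accepts.

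**The generator.** The concept names are the letters of $\Gamma\cup\{\star\}$. The role names are $N$ and $P_\tau$ for $\tau\in\Gamma^3$. Put $D=\{N\}\cup\{P_\tau^-:\tau\in\Gamma^3\}$. Along an edge with roles $D$, the role $N$ points down and every $P_\tau$ points up. The base is a path $e_0,\dots,e_n$ of constants, joined by such edges, whose concept names spell $\#c_0\#$.

We use two finite attachments.

- For $\tau=(x,y,z)$, the *$\tau$-probe* is a chain of $n+1$ states, each with the role $P_\tau$. The last three have the concept names $z,y,x$, in this order. The others have none.
- The *sink* is a chain of two states, both with all concept names. The first has the roles $D$, and the second has all basic roles. Any tree maps into these two elements by parity of depth.

The remaining states have $\ell=D\cup\{a\}$ and the following successors. Listing a probe or the sink means listing its first state.

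| State | Successors |
|---|---|
| *word state* $\langle a\rangle$, for $a\in\Gamma\cup\{\star\}$ | all word states; all probes |
| *game state* $\langle a,\beta\rangle$, for $a\in\Gamma$ | all game states; all probes; the gates $[a',\tau]$ with $a'\notin f_\beta(\tau)$ |
| *gate* $[a,\tau]$, for $a\in\Gamma\cup\{\star\}$ | the sink; all probes except the $\tau$-probe |

The constant $e_n$ has as successors all word states and all successors of $\langle\#,0\rangle$. No other constant has successors. This defines $G$ in polynomial time.

We call elements of $\mathcal U_G$ word nodes, game nodes or gates according to their last state, and count $e_n$ as a game node with bit 0. Each game node $u$ determines a position: the word spelled from $e_0$ to $u$, together with the bit of $u$. So we may speak of the window and the legal letters of $u$.

**Claim 1.** *The $\tau$-probe can be mapped into $\mathcal U_G$, starting from a gate $u[a,\tau]$, iff $\tau$ is the window of $u$.*

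*Proof.* We need a $P_\tau$-walk of $n+1$ steps from the gate whose last three elements spell $\tau$ backwards. The first step must go to $u$. From there the walk can only climb, or enter a $\tau$-probe and follow it. If it enters a probe, it ends at the $k$th element of the probe for some $k\le n$. Its last three elements then include number $\max(1,k-2)\le n-2$, which has no concept name. So the walk must climb all the way, and that walk reads the window of $u$ backwards. ∎

**Claim 2.** *Let $a$ be illegal at a game node $u$ with window $\tau$, and let $v$ be a word node or game node with letter $a$. Then the subtree of $v$ maps into $\mathcal U_G$ with $v\mapsto u[a,\tau]$, using only this gate, its descendants and the path above it.*

*Proof.* The gate exists because $a$ is illegal. Send the $\tau$-probe of $v$ upward by Claim 1, and its other probes to those of the gate. Every remaining child of $v$ is attached by an edge with roles $D$. Send its whole subtree into the gate's sink. ∎

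**If Eve wins, then $\mathcal U_G$ folds.** Let $H$ consist of $e_0,\dots,e_n$, the game nodes reached by legal letters only, and the probes and gate subtrees attached to those nodes. This set is finite, because the game tree is finite.

Let $h$ be the identity on $H$. A game node outside $H$ whose parent is in $H$ carries an illegal letter, so Claim 2 maps its subtree into $H$.

Map the word nodes from the top down. Suppose that the parent of a word node $v$ with letter $a$ has been sent to a game node $u\in H$ from which Eve wins. Initially this holds with $u=e_n$. If $a$ is illegal at $u$, Claim 2 maps the subtree of $v$ into $H$. Otherwise $a\neq\star$, and Eve has a winning reply $\beta'$. Send $v$ to $u\langle a,\beta'\rangle\in H$, send probes to probes, and continue with the word children of $v$. All non-constants are now mapped into $H$.

**If $\mathcal U_G$ folds by $h$, then Eve wins.** Every word node starts an infinite $N$-path, whose image under $h$ is finite. An $N$-walk from a word node can only descend. So $h$ sends no word node to a word node.

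Let $v$ be $e_n$ or a word node, and suppose that $u=h(v)$ is a game node. Let $a$ be legal at $u$. Then $h(v\langle a\rangle)$ is an $N$-successor of $u$ with letter $a$. It cannot be a gate $u[a,\tau]$. Indeed, $v\langle a\rangle$ has a $\tau$-probe, so Claim 1 would make $\tau$ the window of $u$, and the existence of that gate would make $a$ illegal. Therefore
$$h(v\langle a\rangle)=u\langle a,\beta'\rangle\quad\text{for some bit }\beta'.\tag{1}$$
In particular $a\neq\star$. Starting from $v=u=e_n$, Eve always replies with the bit given by (1). Adam can never play $\star$, and all plays are finite, so she wins. ∎

### B.4 Proof of Corollary 5.5

The inconsistent case is trivial. Otherwise, the marking procedure yields a labeling of depth at most $m8^m$, and hence a folding with an image of at most doubly exponential size.

For the lower bound, apply B.3 to a machine without existential states that, on input $1^k$, makes $2^k$ universal choices between two distinct states and accepts. By (1), every folding sends word nodes that spell different plays to different elements. A universal solution $\mathcal A_2$ gives a folding that factors through $\mathcal V_{\mathcal A_2}$. So $\mathcal A_2$ has at least $2^{2^k}$ terms. ∎

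### B.5 Proofs of Theorems 5.3 and 5.6

By Proposition 5.2, we need only consider condition 3.

First, $\mathcal U\to\mathcal V_{\mathcal A_2}$ can be decided in polynomial time. Label every null of $\mathcal V_{\mathcal A_2}$ and every constant of the input with $\Omega$. Delete a state from a label whenever it causes a failure of correctness. On these elements, every correct labeling stays contained in the current one. So it suffices to test the final labeling and the base, by Lemma B.1.

*Without nulls.* Let $\mathcal A^*$ be the set of target assertions about constants that hold in $\mathcal U$. It is computable in polynomial time. We have $\mathcal V_{\mathcal A_2}\to\mathcal U$ iff $\mathcal A_2\subseteq\mathcal A^*$, which settles membership. If any ABox meets condition 3, then $\mathcal A^*$ does, which settles non-emptiness.

*With nulls.* We guess a homomorphism $\mathcal V_{\mathcal A_2}\to\mathcal U$. Words of polynomial length suffice. This is clear for a connected component whose image contains a constant. The image of any other component lies in the subtree of its topmost element $xs$, and we may replace $xs$ by a shortest word ending in $s$.

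For hardness, let $\mathcal T_1=\emptyset$ and $\mathcal T_{12}=\{P\sqsubseteq P'\}$, and let $\mathcal A_1$ be a symmetric $P$-triangle on three constants. Given a graph, let $\mathcal A_2$ consist of the $P'$-triangle and a $P'$-copy of the graph on nulls. Condition 3 holds iff the graph is 3-colorable. ∎

## C Proofs in Section 6

If $\Sigma_2=\emptyset$, the empty TBox is the only candidate and is a representation. So assume $\Sigma_2\neq\emptyset$. A KB then entails all target UCQs iff it is inconsistent, as an atom on a fresh constant shows.

For a source ABox $\mathcal A$, put
$$L(\mathcal A)=\langle\mathcal T_1\cup\mathcal T_{12},\mathcal A\rangle,\qquad M(\mathcal A)=\langle\mathcal T_{12}^+\cup\mathcal T_2,\mathcal A\rangle.$$
From now on $\le$ refers to $\mathcal T_1\cup\mathcal T_{12}$, so a target symbol has only itself above it. The tuple $\bar a$ is one constant or two distinct constants. A source symbol $E$ is *live* if $L(E(\bar a))$ is consistent.

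Let $\Phi(\mathcal A)$ be the extended ABox containing $F(\bar u)$ whenever $E\sqsubseteq F$ is in $\mathcal T_{12}^+$ and $E(\bar u)$ holds in $\mathcal V_{\mathcal A}$. Its models are exactly the target parts of the models of $\langle\mathcal T_{12}^+,\mathcal A\rangle$. To expand a model of $\Phi(\mathcal A)$, interpret the source names by their images from $\mathcal V_{\mathcal A}$.

### C.1 Characterization of representations

**Lemma C.1.** *With or without nulls in (†), $\mathcal T_2$ is a representation iff the following hold for every $\mathcal A$ consistent with $\mathcal T_1$:*

- *(a) If $L(\mathcal A)$ is inconsistent, then $\langle\mathcal T_{12},\mathcal A\rangle$ or $M(\mathcal A)$ is inconsistent.*
- *(b) If $L(\mathcal A)$ is consistent, then $L(\mathcal A)$ and $M(\mathcal A)$ entail the same target UCQs.*

*Proof.* If $\langle\mathcal T_{12},\mathcal A\rangle$ is inconsistent, there is no UCQ-solution, and the right side of (†) makes every query true.

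Otherwise, by Lemma A.1(3), the UCQ-solutions are the ABoxes that entail $\Phi(\mathcal A)$. One of them is $\Phi(\mathcal A)$ with its nulls replaced by fresh constants not occurring in $q$. Hence the right side of (†) makes $q$ true iff $\langle\mathcal T_2,\Phi(\mathcal A)\rangle\models q$, that is, iff $M(\mathcal A)\models q$. Comparing with the left side gives (a) and (b). ∎

We split (b) into two halves. Call $\mathcal T_2$ *complete* if, whenever $L(\mathcal A)$ is consistent, every target UCQ it entails is entailed by $M(\mathcal A)$. Call $\mathcal T_2$ *sound* if the converse implication holds for all such $\mathcal A$.

**Lemma C.2.** *$\mathcal T_2$ is complete iff $M(E(\bar a))\models\Phi(E'(\bar a))$ for every positive inclusion $E\sqsubseteq E'$ of $\mathcal T_1$ with $E$ live.*

*Proof.* The condition is necessary, because $L(E(\bar a))$ entails $\Phi(E'(\bar a))$.

For the converse, let $L(\mathcal A)$ be consistent and let $\mathcal J\models\langle\mathcal T_2,\Phi(\mathcal A)\rangle$. Expand $\mathcal J$ to the source signature. A name that is not live is empty. A live name $E$ holds of $\bar d$ iff $\Phi(E(\bar a))$ holds in $\mathcal J$ with $\bar a$ reinterpreted as $\bar d$. The same description then applies to all source symbols, since $\Phi(\exists R(a))$ is $\Phi(R(a,b))$ with $b$ turned into a null.

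The expansion satisfies $\mathcal T_{12}^+$ by construction. It satisfies $\mathcal A$, since all symbols of $\mathcal A$ are live and $\mathcal J\models\Phi(\mathcal A)$. It satisfies $\mathcal T_1^+$ by the assumed condition, since a source symbol above a live one is live. So it is a model of $L(\mathcal A)^+$. By Lemma A.1(3), it satisfies every UCQ entailed by $L(\mathcal A)$. ∎

Let $Q$ be a target basic role. Suppose that some live source concept $B$ has $B\le\exists Q$, while no source role $R$ has both $B\le\exists R$ and $R\le Q$. In this case call the symbols $Q$, $Q^-$ and $\exists Q^-$ *exposed*. The following target axioms are *admissible*:

- $E\sqsubseteq F$, if $E=F$, or if $E$ is not exposed and every live source symbol $E_1\le E$ satisfies $E_1\le F$.
- $E\sqsubseteq\neg F$, provided that $E$ and $F$ are not one and the same exposed symbol, and $L(\{E_1(\bar a),E_2(\bar a)\})$ is inconsistent for all source symbols $E_1\le E$ and $E_2\le F$.

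**Lemma C.3.** *Every axiom of a representation is admissible. Every TBox of admissible axioms is sound.*

*Proof.* Let $\mathcal T_2$ be a representation. Suppose that it contains $E\sqsubseteq F$, and let $E_1\le E$ be live. By (b), $M(E_1(\bar a))$ entails $E(\bar a)$, and hence $F(\bar a)$. So $L(E_1(\bar a))$ entails $F(\bar a)$, which means $E_1\le F$. If $\mathcal T_2$ contains $E\sqsubseteq\neg F$, a consistent pair $E_1,E_2$ as above would likewise make $M$ inconsistent while $L$ is consistent.

Next, let $B$ expose $Q$. In the canonical model of $L(B(a))$, the only $Q$-successor of $a$ is $aQ$. This element has only the concept $\exists Q^-$, and the pair $(a,aQ)$ has only the role $Q$. By (b), $M(B(a))$ is consistent and entails $\exists Q(a)$, but it entails no $Q$-successor of $a$ with a further concept or role. For $E\in\{Q,Q^-,\exists Q^-\}$, this excludes $E\sqsubseteq\neg E$ and every $E\sqsubseteq F$ with $F\neq E$.

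Now let $\mathcal T_2$ consist of admissible axioms, and let $L(\mathcal A)$ be consistent, with canonical model $\mathcal C$. The *source elements* of $\mathcal C$ are the constants and the words that use only source roles. Let $\mathcal W$ be the substructure induced by the source elements and by those children $xQ$ of source elements for which $x$ has no $Q$-successor among the source elements. Source elements keep all their basic concepts, and the added leaves occur in no source fact. So $\mathcal W\models\langle\mathcal T_{12}^+,\mathcal A\rangle$.

We check that $\mathcal W\models\mathcal T_2$. On a source element, or on a pair of them, every true target symbol lies above a true source symbol, by Lemma A.1(1). These source symbols are jointly consistent, since $\mathcal C\models L(\mathcal A)$. Hence no admissible axiom fails there.

At a leaf $xQ$, choose a source concept $B\le\exists Q$ true at $x$. It exposes $Q$, since otherwise $x$ would have a source $Q$-successor $xR$. So the leaf, and each orientation of its edge, carries a single symbol, and this symbol is exposed. No admissible axiom fails there either.

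Thus $\mathcal W\models M(\mathcal A)$. Every UCQ entailed by $M(\mathcal A)$ holds in $\mathcal W$, hence in $\mathcal C$, and so is entailed by $L(\mathcal A)$. ∎

### C.2 Proofs of Proposition 6.1 and Theorem 6.2

Let $\mathcal T^*$ be the set of all admissible axioms. By Lemmas C.1 and C.3, $\mathcal T_2$ is a representation iff $\mathcal T_2\subseteq\mathcal T^*$, condition (a) holds, and $\mathcal T_2$ is complete. The last two properties persist when axioms are added. So a representation exists iff $\mathcal T^*$ is one. With Lemma C.1, this proves Proposition 6.1.

*Upper bounds.* Since NLogSpace is closed under complement, we may use NLogSpace tests as subroutines and loop over polynomially many cases.

- Admissibility quantifies over a fixed number of symbols and uses only $\le$ and consistency.
- By Lemma A.1(4), condition (a) need only be checked for ABoxes with at most two assertions, and hence over four fixed constants.
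- In Lemma C.2, the entailment is trivial if $M(E(\bar a))$ is inconsistent. Otherwise we evaluate $\Phi(E'(\bar a))$ in its canonical model. The query has at most one null, and none if $E$ is a role. If the null occurs in a role assertion, guess its image among the children of $a$. If not, guess $a$ or a reachable state. Then check each assertion by Lemma A.1(1).

So membership is in NLogSpace. For non-emptiness, run the same test on $\mathcal T^*$, deciding admissibility whenever an axiom is needed.

*Lower bounds.* Given a directed graph with vertices $s$ and $t$, take a concept name $V_u$ for each vertex $u$, and put
$$\mathcal T_1=\{V_u\sqsubseteq V_v:(u,v)\text{ an edge}\}\cup\{V_t\sqsubseteq\neg V_t,\ V_s\sqsubseteq A\},\qquad\mathcal T_{12}=\{A\sqsubseteq A'\}.$$
Condition (a) is vacuous, since the mapping is positive. In Lemma C.2 only the inclusion $V_s\sqsubseteq A$ matters. If $V_s$ is live, it requires $\langle\mathcal T_2,\emptyset\rangle\models A'(a)$, which never holds. Finally, $V_s$ is live iff $t$ is unreachable from $s$.

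So the empty TBox is a representation if $t$ is reachable from $s$, and otherwise there is none. This proves NLogSpace-hardness of both problems. ∎
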